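# A short convergence proof for the optimal control approximation of an inverse Cauchy problem under $H^2$-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Gong, Sun and Yan approximate an elliptic Cauchy problem by a regularized Dirichlet control problem with $L^2$ data and controls. Their main theorem states that, for a fixed regularization parameter, the linear finite element solutions on quasi-uniform meshes of a polygon or polyhedron converge. We give a short proof that uses neither optimality conditions nor finite element estimates of fractional order. Like the original proof, it requires $H^2$-regularity of the adjoint mixed problem. We show separately that in two dimensions, and for symmetric coefficients in three, this requirement is equivalent to the uniqueness of the state, which the theorem presupposes.

*2020 Mathematics Subject Classification.* Primary: 65N21, 49J20; Secondary: 65N30.

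*Key words and phrases.* Cauchy problem, Dirichlet boundary control, very weak solution, Tikhonov regularization, finite element method.

## 1. Introduction

In an inverse Cauchy problem, the values and the flux of a solution of an elliptic equation are measured on one part of the boundary, and its values on the other part are sought. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Its boundary $\Gamma$ is divided into finitely many relatively open $(d-1)$-simplices, called *facets*. These are split into two nonempty families, whose closures form $\Gamma_1$ and $\Gamma_2$. Let

$$Ay=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_jy)+a_0y,$$

where $(a_{ij})$ is Lipschitz and uniformly elliptic, not necessarily symmetric, and $0\le a_0\in L^\infty(\Omega)$. For $f\in L^2(\Omega)$ and $g_D,g_N\in L^2(\Gamma_1)$, the problem reads

$$Ay=f\ \text{ in }\Omega,\qquad y=g_D,\quad \partial_{n_A}y=g_N\ \text{ on }\Gamma_1. \tag{1}$$

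Problem (1) is ill-posed. Kabanikhin and Karchevsky [16] recast it as a control problem for the missing Dirichlet datum. Chakib and Nachaoui [6] used the missing flux as the control, and Han et al. [14] added a Tikhonov term. Chang, Gong, Sun and Yan [8] proposed the problem

$$\min_{u\in U_{ad}}J^\epsilon(u)=\frac12\|y(u)-g_D\|_{0,\Gamma_1}^2+\frac\epsilon2\|u\|_{0,\Gamma_2}^2, \tag{2}$$

where $U_{ad}\subset L^2(\Gamma_2)$ is nonempty, closed and convex, and $y(u)$ is the very weak solution of

$$Ay=f\ \text{ in }\Omega,\qquad \partial_{n_A}y=g_N\ \text{ on }\Gamma_1,\qquad y=u\ \text{ on }\Gamma_2. \tag{3}$$

Their main result [8, Theorem 3.5] concerns linear elements on quasi-uniform meshes and a fixed $\epsilon>0$. It says that the discrete controls converge in $L^2(\Gamma_2)$, and that the discrete states converge in $H^{1/2}(\Omega)$ and in $L^2(\Gamma_1)$. We prove it again as Theorem 3.2.

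We assume $H^2$-regularity of the adjoint mixed problem, condition (R) below. This condition is not listed in the statement of [8, Theorem 3.5], but it is used in the proofs of Lemmas 2.1 and 3.2 there. If $d=2$ or $(a_{ij})$ is symmetric, it is no restriction, because $y(u)$ is not uniquely defined without it (Proposition 4.1). For nonsymmetric coefficients in three dimensions it remains an assumption, as in [8].

The proof in [8] is the only one we know. It passes through an $H^{3/2}$ estimate for the adjoint problem, a stability theorem for discrete harmonic extensions from [5], error estimates in fractional norms, a density argument, and a comparison of two variational inequalities. Two of its steps need repair. It uses a bounded trace map $H^{1/2}(\Omega)\to L^2(\Gamma)$, which does not exist. It also applies a convergence result for a fixed control to controls that vary with the mesh.

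The present proof rests on one observation. A single instance of Green's formula shows that the discrete state equation preserves both weak and strong convergence of the controls. The theorem then follows from one convexity inequality, and the only finite element estimates needed are the two in (11). The missing trace bound comes from the same interpolation that constructs the state, once the distance to $\Gamma_2$ is inserted as a weight. No result of [8] is used.

The individual tools are known.

- Transposition is due to Lions and Magenes [17], and the projection of rough Dirichlet data was studied in [12, 2].
- The closest work treats the pure Dirichlet problem [18, 1, 20]. We borrow from it the duality estimate for the state, the interpolation giving the $H^{1/2}(\Omega)$ bound [20, Theorem 5], and the comparison with the exact solution for the projected datum.
- Boundary estimates in $L^2$ for the mixed Laplace problem were obtained by Brown [4], through a Rellich identity that we do not need.
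- Weak limits of discrete traces are identified by testing with normal derivatives in [11].
- The final step is the usual $\Gamma$-convergence argument for minimizers [9].

Section 2 constructs the state and its trace, and Section 3 proves convergence. Section 4 discusses (R) and is not part of the convergence proof.

**Some notations.** We write $\|\cdot\|_{s,D}$ for the norm of $H^s(D)$. The $L^2$ products on $\Omega$ and on $D\subset\Gamma$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle_D$. Constants $c,C>0$ do not depend on the mesh size. Put

$$a(y,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_jy\,\partial_iw+a_0yw\Big)dx,\qquad \ell(w)=(f,w)+\langle g_N,w\rangle_{\Gamma_1},$$

$$\|y\|_X=\|y\|_{1/2,\Omega}+\|y\|_{0,\Gamma_1}.$$

Let $A^*$ be the formal adjoint of $A$, and let $\partial_*w=\sum_{i,j}a_{ij}n_j\partial_iw$, where $n$ is the outward unit normal. Green's formula is

$$a(y,w)=(y,A^*w)+\langle y,\partial_*w\rangle_\Gamma,\qquad y\in H^1(\Omega),\ w\in H^2(\Omega). \tag{4}$$

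The form $a$ is coercive on $Y_0=\{w\in H^1(\Omega):w=0\text{ on }\Gamma_2\}$. Set $W=H^2(\Omega)\cap Y_0$ and $W_0=\{w\in W:\partial_*w=0\text{ on }\Gamma_1\}$. Throughout Sections 2 and 3 we assume:

> **(R)** For each $\psi\in L^2(\Omega)$ there is $p\in W_0$ with $A^*p=\psi$ and $\|p\|_{2,\Omega}\le C\|\psi\|_{0,\Omega}$.

We use the following textbook facts on function spaces (see, e.g., [13, 19]). The trace map is bounded from $W^{1,1}(\Omega)$ to $L^1(\Gamma)$, and from $H^1(\Omega)$ onto $H^{1/2}(\Gamma)$. For a facet $F$, let $\widetilde H^s(F)$ be the closure of $C_c^\infty(F)$ in $H^s(\mathbb R^{d-1})$. Extension by zero is bounded from $\widetilde H^{1/2}(F)$ to $H^{1/2}(\Gamma)$, and $\widetilde H^{-1/2}(F)$ is the dual of $H^{1/2}(F)$.

We also use three interpolation identities [7, Section 4 and Theorem 3.1]. In the last one, $r$ is any weight that is positive almost everywhere:

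$$\begin{gathered}
[\widetilde H^{-1/2}(F),\widetilde H^{1/2}(F)]_{1/2}=L^2(F),\qquad [L^2(\Omega),H^1(\Omega)]_{1/2}=H^{1/2}(\Omega),\\
[L^2(\Gamma_1,r\,ds),L^2(\Gamma_1,r^{-1}ds)]_{1/2}=L^2(\Gamma_1).
\end{gathered} \tag{5}$$

The second identity and the $W^{1,1}$ trace bound for $z^2$ give

$$\|z\|_{1/2,\Omega}^2+\|z\|_{0,\Gamma}^2\le C\|z\|_{0,\Omega}\|z\|_{1,\Omega},\qquad z\in H^1(\Omega). \tag{6}$$

## 2. Problem reformulation

We define the state and its trace on $\Gamma_1$ together. Given $u\in L^2(\Gamma_2)$, we seek $(y,\tau)\in L^2(\Omega)\times L^2(\Gamma_1)$ such that

$$(y,A^*w)+\langle\tau,\partial_*w\rangle_{\Gamma_1}=\ell(w)-\langle u,\partial_*w\rangle_{\Gamma_2}\qquad\forall\,w\in W. \tag{7}$$

Restricted to $w\in W_0$, this is the definition of the very weak solution in [8], and it determines $y$ by (R). The remaining test functions determine $\tau$, because

$$\{\partial_*w|_{\Gamma_1}:w\in W\}\ \text{ is dense in }L^2(\Gamma_1). \tag{8}$$

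To see (8), take a facet $F\subset\Gamma_1$ with normal $n_F$, a point $x_F\in F$, and $\phi\in C_c^\infty(\mathbb R^d)$ whose support meets $\Gamma$ only in $F$. Then $w=\big((x-x_F)\cdot n_F\big)\phi$ lies in $W$, and $\partial_*w=\big(\sum a_{ij}n_in_j\big)\phi$ on $\Gamma$. The factor in front of $\phi$ is bounded above and away from zero, so these functions span a dense subspace.

If $u$ is the trace of an $H^1$ function, then (3) has a weak solution. This is the function $y\in H^1(\Omega)$ with $y=u$ on $\Gamma_2$ and $a(y,w)=\ell(w)$ for all $w\in Y_0$. By (4), it solves (7) with $\tau$ equal to its ordinary trace. For every $u$, we therefore denote the solution of (7) by $y(u)$ and regard $\tau$ as its value on $\Gamma_1$.

**Lemma 2.1.** *Assume (R). Problem (7) has a unique solution for each $u\in L^2(\Gamma_2)$. Moreover, $y(u)\in H^{1/2}(\Omega)$, the map $u\mapsto y(u)$ is affine, and*

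$$\|y(u)-y(v)\|_X\le C\|u-v\|_{0,\Gamma_2}\qquad\forall\,u,v\in L^2(\Gamma_2).$$

*Proof.* Uniqueness was shown above, and $y(0)$ exists as a weak solution. By linearity we may assume that $\ell=0$ and that $u$ vanishes outside one facet $F\subset\Gamma_2$. Put $r(x)=\operatorname{dist}(x,\Gamma_2)$. For $u\in\widetilde H^{1/2}(F)$, we claim that the weak solution satisfies

$$\|y\|_{1,\Omega}+\|r^{-1/2}y\|_{0,\Gamma_1}\le C\|u\|_{\widetilde H^{1/2}(F)}, \tag{9}$$

$$\|y\|_{0,\Omega}+\|r^{1/2}y\|_{0,\Gamma_1}\le C\|u\|_{\widetilde H^{-1/2}(F)}. \tag{10}$$

The bound on $\|y\|_{1,\Omega}$ is the energy estimate. Extend $u$ by zero to $\Gamma$ and put $z=y|_\Gamma-u$, so that $z=y$ on $\Gamma_1$ and $z=0$ on $\Gamma_2$. For $x\in\Gamma_1$, the part of $\Gamma_2$ within distance $2r(x)$ of $x$ has measure at least $c\,r(x)^{d-1}$, since $\Gamma_2$ is a finite union of simplices. Hence

$$\int_{\Gamma_1}\frac{y^2}{r}\,ds\le C\int_{\Gamma_1}\int_{\Gamma_2}\frac{|z(x)-z(x')|^2}{|x-x'|^d}\,ds'\,ds\le C\|z\|_{1/2,\Gamma}^2,$$

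and (9) follows from the trace theorem.

For (10), take $p$ from (R) with $\psi=y$. The normal is constant on $F$, so $\partial_*p|_F$ is the trace of an $H^1$ function of norm at most $C\|p\|_{2,\Omega}$. Thus (7) gives

$$\|y\|_{0,\Omega}^2=-\langle u,\partial_*p\rangle_F\le C\|u\|_{\widetilde H^{-1/2}(F)}\|y\|_{0,\Omega}.$$

Since $r^2y\in Y_0$, we have $a(y,r^2y)=0$. Together with $|\nabla r|\le1$, this yields Caccioppoli's inequality $\|r\nabla y\|_{0,\Omega}\le C\|y\|_{0,\Omega}$. The $W^{1,1}$ trace bound for $ry^2$ now gives

$$\int_{\Gamma_1}ry^2\,ds\le C\int_\Omega\big(y^2+r|y||\nabla y|\big)dx\le C\|y\|_{0,\Omega}^2,$$

which proves (10).

By (10), the maps $u\mapsto y$ and $u\mapsto y|_{\Gamma_1}$ extend to $\widetilde H^{-1/2}(F)$. Interpolating between (9) and (10) by (5), we obtain $\|y\|_X\le C\|u\|_{0,F}$. Finally, (7) extends by density to all $u\in L^2(F)$. ∎

Caccioppoli's inequality also shows that the approximating weak solutions converge in $H^1$ away from $\Gamma_2$. So $\tau$ is the ordinary trace of $y(u)$ on $\Gamma_1\setminus\Gamma_2$.

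By Lemma 2.1, $J^\epsilon$ is continuous and strongly convex for $\epsilon>0$. Hence (2) has a unique solution $u^\epsilon$.

## 3. Finite element approximation

Consider conforming, shape regular and quasi-uniform triangulations of $\Omega$ with mesh size $h$, such that $\Gamma_1$ and $\Gamma_2$ are unions of element sides. Let $Y^h$ be the space of continuous piecewise linear functions, let $Y_0^h=Y^h\cap Y_0$, and let $I_h$ be nodal interpolation. We need two estimates:

$$\|w-I_hw\|_{1,\Omega}\le Ch\|w\|_{2,\Omega},\qquad \|z_h\|_{1,\Omega}\le Ch^{-1/2}\|z_h\|_{0,\Gamma_2}. \tag{11}$$

The first holds for $w\in H^2(\Omega)$ [3, Chapter 4]. The second holds for $z_h\in Y^h$ vanishing at all nodes outside $\Gamma_2$. Indeed, if $z_k$ are its nodal values, scaling gives $\|z_h\|_{1,\Omega}^2\le Ch^{d-2}\sum z_k^2$ and $\|z_h\|_{0,\Gamma_2}^2\ge ch^{d-1}\sum z_k^2$.

Let $Q_h$ be the orthogonal projection of $L^2(\Gamma_2)$ onto $Y^h|_{\Gamma_2}$. Then $Q_hv\to v$ for every $v\in L^2(\Gamma_2)$, because $I_h\phi\to\phi$ uniformly for $\phi\in C^\infty(\overline\Omega)$ and the restrictions of such $\phi$ are dense. All limits below are taken along an arbitrary sequence $h\to0$.

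### 3.1. Finite element approximation to the state equation

For $v\in L^2(\Gamma_2)$, the discrete state is the unique $y_h(v)\in Y^h$ with

$$a(y_h(v),w_h)=\ell(w_h)\quad\forall\,w_h\in Y_0^h,\qquad y_h(v)=Q_hv\ \text{ on }\Gamma_2. \tag{12}$$

**Lemma 3.1.** *Assume (R), and let $v_h,v\in L^2(\Gamma_2)$.*

*(i) If $v_h\rightharpoonup v$ in $L^2(\Gamma_2)$, then $y_h(v_h)\rightharpoonup y(v)$ in $L^2(\Gamma_1)$.*

*(ii) If $v_h\to v$ in $L^2(\Gamma_2)$, then $\|y_h(v_h)-y(v)\|_X\to0$.*

*Proof.* The $Q_h$ are orthogonal projections converging strongly to the identity, so $q_h=Q_hv_h$ converges to $v$ in the same sense as $v_h$. By Lemma 2.1, both conclusions hold with $y(q_h)$ in place of $y_h(v_h)$. It remains to consider

$$e_h=y(q_h)-y_h(v_h).$$

Since $y(q_h)$ is a weak solution, $e_h\in Y_0$ and $a(e_h,w_h)=0$ for all $w_h\in Y_0^h$. By (4) and (11), every $w\in W$ satisfies

$$\big|(e_h,A^*w)+\langle e_h,\partial_*w\rangle_{\Gamma_1}\big|=|a(e_h,w-I_hw)|\le Ch\|e_h\|_{1,\Omega}\|w\|_{2,\Omega}. \tag{13}$$

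As in the Aubin–Nitsche argument, take $w=p$ from (R) with $\psi=e_h$. This and (6) give

$$\|e_h\|_{0,\Omega}\le Ch\|e_h\|_{1,\Omega},\qquad \|e_h\|_X\le Ch^{1/2}\|e_h\|_{1,\Omega}. \tag{14}$$

Fix $\phi\in C^\infty(\overline\Omega)$. Let $L_h\in Y^h$ agree with $q_h$ at the nodes on $\Gamma_2$ and with $\phi$ at all other nodes. Test the equations for $y(q_h)$ and $y_h(v_h)$ with $y(q_h)-L_h$ and $y_h(v_h)-L_h$, respectively. Coercivity gives $\|e_h\|_{1,\Omega}\le C(1+\|L_h\|_{1,\Omega})$, where $C$ depends on $f$ and $g_N$. Applying (11) to $z_h=L_h-I_h\phi$, we find

$$h^{1/2}\|e_h\|_{1,\Omega}\le C\|q_h-I_h\phi\|_{0,\Gamma_2}+Ch^{1/2}\big(1+\|\phi\|_{2,\Omega}\big). \tag{15}$$

In case (ii), the right-hand side tends to $C\|v-\phi\|_{0,\Gamma_2}$, which is arbitrarily small for suitable $\phi$. Hence $\|e_h\|_X\to0$ by (14).

In case (i), the choice $\phi=0$ shows that $h^{1/2}\|e_h\|_{1,\Omega}$ is bounded. By (14), $e_h$ is bounded in $L^2(\Gamma_1)$ and tends to zero in $L^2(\Omega)$. Then (13) gives $\langle e_h,\partial_*w\rangle_{\Gamma_1}\to0$ for every $w\in W$. By (8), $e_h\rightharpoonup0$ in $L^2(\Gamma_1)$. ∎

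### 3.2. Finite element approximation to the control problem

The discrete problem of [8] is the variational discretization [15] of (2):

$$\min_{u\in U_{ad}}J_h^\epsilon(u)=\frac12\|y_h(u)-g_D\|_{0,\Gamma_1}^2+\frac\epsilon2\|u\|_{0,\Gamma_2}^2. \tag{16}$$

This functional is also continuous and strongly convex, so it has a unique minimizer $u_h^\epsilon$.

**Theorem 3.2.** *Assume (R), and let the meshes be as above. Let $f\in L^2(\Omega)$ and $g_D,g_N\in L^2(\Gamma_1)$, and let $U_{ad}\subset L^2(\Gamma_2)$ be nonempty, closed and convex. Fix $\epsilon>0$, and put $y^\epsilon=y(u^\epsilon)$ and $y_h^\epsilon=y_h(u_h^\epsilon)$. Then*

$$\|u^\epsilon-u_h^\epsilon\|_{0,\Gamma_2}+\|y^\epsilon-y_h^\epsilon\|_{0,\Gamma_1}+\|y^\epsilon-y_h^\epsilon\|_{1/2,\Omega}\to0\qquad\text{as }h\to0.$$

*In particular, $\|y^\epsilon-y_h^\epsilon\|_{0,\Omega}\to0$.*

*Proof.* We drop the superscript $\epsilon$. Minimality and the parallelogram law give

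$$J_h(u_h)\le J_h\Big(\frac{u+u_h}2\Big)\le\frac12J_h(u)+\frac12J_h(u_h)-\frac\epsilon8\|u-u_h\|_{0,\Gamma_2}^2,$$

and therefore

$$\frac\epsilon4\|u-u_h\|_{0,\Gamma_2}^2\le J_h(u)-J_h(u_h). \tag{17}$$

By Lemma 3.1(ii), $J_h(u)\to J(u)$. Since $J_h\ge0$, (17) shows that $u_h$ is bounded. Thus every subsequence has a further subsequence converging weakly to some $\bar u\in U_{ad}$. Along it, Lemma 3.1(i) and the weak lower semicontinuity of norms give

$$\liminf J_h(u_h)\ge J(\bar u)\ge J(u).$$

By (17), $u_h\to u$ strongly along this subsequence, and hence along the whole sequence. Lemma 3.1(ii) now gives $\|y_h(u_h)-y(u)\|_X\to0$. ∎

**Remark 1.** The norm of $H^{1/2}(\Omega)$ cannot be replaced by that of $H^1(\Omega)$, either here or in [8, (43)]. Take $U_{ad}=\{v\}$, where $v\in L^2(\Gamma_2)$ is not the trace of an $H^1$ function. The traces $Q_hv$ of the discrete states converge to $v$, so no subsequence of these states is bounded in $H^1(\Omega)$.

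**Remark 2.** The limit $\epsilon\to0$ in [8, Theorem 2.6] follows in our setting from Lemma 2.1 and the classical argument [10]. Suppose that $J^0$ attains its minimum on $U_{ad}$, as it does when $U_{ad}$ is bounded, and let $u^0$ be the minimizer of least norm. The inequality $J^\epsilon(u^\epsilon)\le J^\epsilon(u^0)$ gives $\|u^\epsilon\|_{0,\Gamma_2}\le\|u^0\|_{0,\Gamma_2}$ and $J^0(u^\epsilon)\to J^0(u^0)$. So $u^0$ is the only weak limit point of $u^\epsilon$, and the norm bound makes the convergence strong. Hence $\|y^\epsilon-y(u^0)\|_X\to0$.

## 4. The regularity assumption

For the Laplacian on a convex polygon, (R) holds if $\Gamma_1$ and $\Gamma_2$ meet only at angles of at most $\pi/2$ [13, Chapter 4]. This covers the examples in [8]. It fails if they meet at an angle $\omega>\pi/2$. Indeed, in polar coordinates $(\rho,\theta)$ at that point, a radial cut-off of $\rho^\lambda\sin\lambda\theta$, with $\lambda=\pi/(2\omega)$, is a weak solution with right-hand side in $L^2(\Omega)$ that does not belong to $H^2(\Omega)$.

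Problem (2) presupposes that the very weak solution is unique, which means that $A^*W_0$ is dense in $L^2(\Omega)$. The next result compares this requirement with (R). Its proof adapts the classical integration by parts in [13, Chapters 3 and 4].

**Proposition 4.1.** *Suppose that $d=2$ or that $(a_{ij})$ is symmetric. Then (R) holds if and only if $A^*W_0$ is dense in $L^2(\Omega)$.*

*Proof.* Clearly (R) implies density. Since $W_0$ is closed in $H^2(\Omega)$, the converse follows once we show that $\|w\|_{2,\Omega}\le C\|A^*w\|_{0,\Omega}$ for $w\in W_0$.

Let $S$ be the symmetric part of $(a_{ij})$, and put $\sigma=S\nabla w\in H^1(\Omega)^d$. On each facet, one of two conditions holds.

- On $\Gamma_2$, and on $\Gamma_1$ if $d=2$, we have $\sigma=\varphi t$. Here $\varphi$ is scalar and $t$ is a Lipschitz unit vector field on the facet, independent of $w$.
- On $\Gamma_1$ if $d=3$, symmetry gives $\sigma\cdot n=0$.

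We claim that every $H^1$ field satisfying these conditions obeys

$$\int_\Omega\operatorname{tr}\big((\nabla\sigma)^2\big)dx\le\|\operatorname{div}\sigma\|_{0,\Omega}^2+C\|\sigma\|_{0,\Gamma}^2. \tag{18}$$

Replace $\sigma$ by $\sigma\min(1,M/|\sigma|)$ with $M$ large. Then multiply by a logarithmic cut-off around the boundaries of the facets, which have codimension two. These operations approximate $\sigma$ in $H^1$ and preserve the conditions. So we may assume that $\sigma$ vanishes near those boundaries.

With subscripts $n$ and $T$ for normal and tangential parts, integration by parts gives

$$\|\operatorname{div}\sigma\|_{0,\Omega}^2-\int_\Omega\operatorname{tr}\big((\nabla\sigma)^2\big)dx=\sum_F2\langle\sigma_n,\operatorname{div}_T\sigma_T\rangle_F.$$

This identity holds for smooth fields vanishing near the facet boundaries. It extends by density, with the brackets read as $H^{1/2}$–$H^{-1/2}$ pairings. A summand vanishes if $\sigma_n=0$. If $\sigma=\varphi t$, it equals

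$$\int_F\varphi^2\big(t_n\operatorname{div}_Tt_T-t_T\cdot\nabla_Tt_n\big)ds,$$

first for smooth $\varphi$ and then by density. This proves (18).

For $\sigma=S\nabla w$ we have

$$\nabla\sigma=SD^2w+O(|\nabla w|),\qquad \operatorname{div}\sigma=-A^*w+O(|w|+|\nabla w|).$$

Moreover, $\operatorname{tr}\big((SD^2w)^2\big)=|S^{1/2}D^2w\,S^{1/2}|^2\ge c|D^2w|^2$ in the Frobenius norm. Thus (18) and (6) give

$$\|w\|_{2,\Omega}^2\le C\big(\|A^*w\|_{0,\Omega}^2+\|w\|_{1,\Omega}\|w\|_{2,\Omega}\big).$$

Finally, $a(w,w)=(w,A^*w)$ gives $\|w\|_{1,\Omega}\le C\|A^*w\|_{0,\Omega}$, and the required estimate follows. ∎

## References

[1] T. Apel, S. Nicaise and J. Pfefferer, Discretization of the Poisson equation with non-smooth data and emphasis on non-convex domains, arXiv:1505.01229.

[2] M. Berggren, Approximations of very weak solutions to boundary-value problems, *SIAM J. Numer. Anal.*, 42 (2004), 860–877.

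[3] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd edition, Springer, New York, 2008.

[4] R. M. Brown, The mixed problem for Laplace's equation in a class of Lipschitz domains, *Comm. Partial Differential Equations*, 19 (1994), 1217–1233.

[5] E. Casas and J.-P. Raymond, Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations, *SIAM J. Control Optim.*, 45 (2006), 1586–1611.

[6] A. Chakib and A. Nachaoui, Convergence analysis for finite element approximation to an inverse Cauchy problem, *Inverse Problems*, 22 (2006), 1191–1206.

[7] S. N. Chandler-Wilde, D. P. Hewett and A. Moiola, Interpolation of Hilbert and Sobolev spaces: quantitative estimates and counterexamples, *Mathematika*, 61 (2015), 414–443; arXiv:1404.3599.

[8] L. Chang, W. Gong, G. Sun and N. Yan, PDE-constrained optimal control approach for the approximation of an inverse Cauchy problem, *Inverse Probl. Imaging*, 9 (2015), 791–814.

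[9] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.

[10] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[11] R. Eymard, T. Gallouët and R. Herbin, Finite volume methods, in *Handbook of Numerical Analysis*, Vol. VII, North-Holland, Amsterdam, 2000; arXiv:2610.19748.

[12] D. A. French and J. T. King, Approximation of an elliptic control problem by the finite element method, *Numer. Funct. Anal. Optim.*, 12 (1991), 299–314.

[13] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[14] W. Han, J. Huang, K. Kazmi and Y. Chen, A numerical method for a Cauchy problem for elliptic partial differential equations, *Inverse Problems*, 23 (2007), 2401–2415.

[15] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, *Comput. Optim. Appl.*, 30 (2005), 45–61.

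[16] S. I. Kabanikhin and A. L. Karchevsky, Optimizational method for solving the Cauchy problem for an elliptic equation, *J. Inverse Ill-Posed Probl.*, 3 (1995), 21–46.

[17] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, New York, 1972.

[18] S. May, R. Rannacher and B. Vexler, Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems, *SIAM J. Control Optim.*, 51 (2013), 2585–2611.

[19] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, 2000.

[20] J. Pfefferer and B. Vexler, Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains, arXiv:2401.02399.
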